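# Steiner Systems Are the Slowest Balanced Probabilistic Schedulers for Erasure-Coded Storage on Many Identical Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under probabilistic scheduling, a read in an erasure-coded store goes to a random set of $k$ out of $m$ nodes and waits for the last of them. The usual tail latency bounds depend only on node loads, so they cannot distinguish two schedulers that both balance the load. We ask which balanced scheduler is actually the slowest. We assume Poisson requests, identical first-come-first-served nodes, and independent service times with an arbitrary distribution. For every $k$, every load below one, and all sufficiently large $m$, we prove a stochastic upper bound on latency that is attained exactly by reading a uniformly random block of a Steiner system $S(2,k,m)$. The threshold on $m$ does not depend on the service distribution. For every $m$, we also compare the schedulers that use all $t$-sets of nodes equally often. Among them, a Steiner system $S(t,k,m)$, if one exists, is the fastest when $t$ is odd and the slowest when $t$ is even.

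## I. Introduction

A file stored with an $(n,k)$ erasure code is read by collecting $k$ chunks, and one late chunk delays the whole read. Tail latency therefore depends both on how congested each node is and on which nodes tend to be congested together.

Probabilistic scheduling [2], [3] sends each request to a random $k$-set of nodes. Aggarwal, Al-Abbasi, Fan and Lan [1] bound its weighted latency tail probability by a union bound, and minimize that bound over file placement and access probabilities. Their objective depends on these choices only through the arrival rates at the nodes. On identical nodes, all load-balancing schedulers thus receive the same score. Which of them really has the worst tail? The answer gives the best latency guarantee that can be deduced from balanced loads.

To the best of our knowledge, this question has not been studied. The sharpest general bound we know treats the $k$ queues as independent. It is classical for fork-join queues [4]. Wang *et al.* [5] proved it for uniformly random $k$-sets and showed that it is asymptotically tight when $k=o(m^{1/4})$. The closest work to ours is that of Li and Xu [6], who compare parallel queues through dependence orders on their arrivals. The monotonicity in Lemma 1 is in substance theirs, and it immediately gives the independence bound and the case $t=1$ of Theorem 1. Such orders are partial, however, and do not identify a slowest scheduler.

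Block designs have long been used to lay out coded data [7]. For redundancy systems, where only one copy of a job has to be served, Behrouzi-Far and Soljanin [8] advocate them using overlap statistics and simulation. Cardinaels *et al.* [9] conjecture that uniform sampling of pairs is stochastically optimal in a redundancy system, and prove special cases.

The problem is difficult for three reasons: (i) the joint law of the queues has no known usable form; (ii) tail probabilities vanish as the deadline grows, so an expansion in $1/m$ with an absolute error cannot give a stochastic order; and (iii) three nodes can be late together about as often as two, so higher inclusion–exclusion terms cannot be dropped.

Our contributions, all for the identical-node model of Section II, are the following.

- For each $k$ and load, and all large $m$, we bound the latency distribution of every balanced scheduler. Equality holds exactly for Steiner systems $S(2,k,m)$. The threshold on $m$ is uniform over service distributions and deadlines (Theorem 3).
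- For every $m$, Steiner systems $S(t,k,m)$, when they exist, are alternately the fastest and the slowest schedulers balanced on $t$-sets (Theorem 1). At a fixed deadline, load and service distribution, and for large $m$, balance on $(t-1)$-sets suffices when $t\ge3$ (Theorem 4).
- For every $m$, we strictly improve the independence bound for all balanced schedulers. The improvement is optimal for $k=2$ (Theorem 2).

Our threshold on $m$ is very large, and we do not compute it. For fixed $k$, the optimal bound is within $O(1/m)$ of the independence bound, in agreement with [5].

Section II describes the model. Section III proves the bounds valid for all $m$. Section IV finds the slowest scheduler, and Section V treats higher-order balance. Section VI gives examples and Section VII concludes.

## II. System Model

We use the model of [1] with $m$ identical nodes and a common $k$, where $2\le k<m$. File $i$ is stored with an $(n_i,k)$ MDS code and requested according to a Poisson process of rate $\lambda_i$. Each request is independently sent to a $k$-set $A$ of nodes holding the file, with probability $P_i(A)$. Nodes serve chunks in order of arrival. Service times are independent copies of $X$, where $0<\mathbb EX<\infty$.

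Put $\omega_i=\lambda_i/\sum_l\lambda_l$ and $p(A)=\sum_i\omega_iP_i(A)$. We call $p$ the *scheduler*, and sums over $A$ run over its support. The weighted latency tail probability $\sum_i\omega_i\Pr(L_i>x)$ equals $\Pr(L_p>x)$, where $L_p$ is the stationary latency of a typical request.

**Balance.** The *overlap* of a node set $B$ is $\theta(B)=\frac mk\sum_{A\supseteq B}p(A)$. A scheduler is *$t$-balanced* if all $t$-sets have the same overlap, which must then be
$$\kappa_t=\binom{k-1}{t-1}\Big/\binom{m-1}{t-1}.$$
This implies $t'$-balance for $t'\le t$. We write $\theta=\kappa_2=(k-1)/(m-1)$.

All our schedulers are *balanced*, meaning 1-balanced. Each node is then an M/G/1 queue with a common arrival rate $\Lambda$, load $\rho=\Lambda\mathbb EX<1$, and sojourn time $Q$. Exchanging sums gives
$$\sum_Ap(A)\operatorname*{avg}_{B\subseteq A,\,|B|=t}\frac{\kappa_t}{\theta(B)}=\frac{\#\{B:|B|=t,\ \theta(B)>0\}}{\binom mt}\le1.\tag{1}$$

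A Steiner system $S(t,k,m)$ is a family of $k$-sets, called blocks, covering each $t$-set exactly once. Its scheduler picks a block uniformly, and we denote its latency by $L^{(t)}$. The case $t=1$ is a partition of the nodes, and $t=k$ is uniform random scheduling.

**Patterns.** A *pattern* is a nonnegative vector $\nu$, indexed by the nonempty subsets of $[k]=\{1,\dots,k\}$, with $\sum_{S\ni j}\nu(S)=1$ for each $j$. It describes independent Poisson streams, where stream $S$ feeds the nodes of $S$ at rate $\nu(S)$. Rates are measured in units of $\Lambda$.

Streams with $|S|\ge2$ are *shared*, and the others are *private*. We name a pattern by its shared rates. Thus $0$ describes independent nodes, and $s\mathbf 1_S$ has one shared stream, of rate $s$. Put $\theta_\nu(B)=\sum_{S\supseteq B}\nu(S)$ and $\theta_{jl}=\theta_\nu(\{j,l\})$. After identifying $A$ with $[k]$, a request for $A$ sees the pattern
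$$\nu_A(S)=\frac mk\sum_{A':\,A'\cap A=S}p(A'),$$
whose overlaps are those of $p$.

Fix a deadline $x$ with $\Pr(X\le x)>0$; at other deadlines every request is late. Let $h(\xi)$ be the probability that a chunk arriving at time $0$ finishes by time $x$, given the earlier arrival times $\xi$ at its node, divided by $\Pr(X\le x)$. Then $0\le h\le1$, and adding arrivals cannot increase $h$. If $N_j$ denotes the arrivals at node $j$ under $\nu$, then
$$\Pr(L_p\le x)=\Pr(X\le x)^k\sum_Ap(A)F(\nu_A),\qquad F(\nu)=\mathbb E\prod_{j=1}^kh(N_j).\tag{2}$$

In the proofs we start the queues empty at time $-\tau$, where $\tau\ge1$, and let $\tau\to\infty$ at the end. Workloads increase to their stationary values, so $h$ decreases to its stationary version. Integrals in $du$ are over $[-\tau,0]$, against $\Lambda$ times Lebesgue measure.

**Poisson identities.** Let $N^s$ be a Poisson stream of rate $s$, and put $D_uf(\xi)=f(\xi+u)-f(\xi)$. For bounded $f$ we have [13, Chs. 18–19]
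$$\frac d{ds}\mathbb Ef(N^s)=\int\mathbb ED_uf(N^s)\,du,\tag{3}$$
$$\operatorname{Var}f(N^s)=\sum_{n\ge1}\frac{s^n}{n!}\int\big(\mathbb ED_{u_1}\cdots D_{u_n}f(N^s)\big)^2du_1\cdots du_n.\tag{4}$$
Set $\mu=\mathbb Eh(N^1)$ and $H_s(\xi)=\mathbb Eh(\xi+N^{1-s})$. For $f=H_s$, the integrals in (4) do not depend on $s$. Hence
$$V(s):=\operatorname{Var}H_s(N^s)=\sum_{n\ge1}w_ns^n,\qquad w_n\ge0,\quad\sum_nw_n\le1.\tag{5}$$
Finally, put $\Psi(s)=F(s\mathbf 1_{[k]})=\mathbb E[H_s(N^s)^k]$.

## III. Bounds on Tail Latency for Any Number of Nodes

We first show that sharing arrivals helps. Define
$$\sigma_\nu(B)=\sum_S\nu(S)(|S\cap B|-1)^+,\qquad \gamma_B(\nu)=\int\mathbb E\prod_{j\in B}|D_uh(N_j)|\prod_{j\notin B}h(N_j+u)\,du .$$

**Lemma 1.** *Along the segment $\nu_s=(1-s)\nu'+s\nu$,*
$$\frac d{ds}F(\nu_s)=\sum_B\big(\sigma_\nu(B)-\sigma_{\nu'}(B)\big)\gamma_B(\nu_s).$$
*In particular, $\sigma_\nu\ge\sigma_{\nu'}$ implies $F(\nu)\ge F(\nu')$. Moreover, $\gamma_{[k]}(\nu)\ge\gamma(\nu)$ for a continuous function $\gamma$, independent of $\tau$, that is positive when $\nu=0$ or $\nu([k])>0$.*

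*Proof.* Apply (3) to each stream. Write $h(N_j)=h(N_j+u)+|D_uh(N_j)|$ and expand the product, indexing each term by the set $B$ of factors that use the second summand. An arrival at $u$ in stream $S$ removes exactly the terms with $B\cap S\ne\emptyset$. The streams meeting $B$ have total rate $|B|-\sigma_\nu(B)$. This proves the formula for any bounded nonincreasing $h$.

Apply it to the conditional probability that a node is empty at time $-1$, and compare with the pattern $0$. All $k$ nodes are then empty at time $-1$ with probability at least $(1-\rho)^k$. Restricting to this event and to $u\ge-1$, we may take $\gamma(\nu)$ to be $(1-\rho)^k$ times the value of $\gamma_{[k]}(\nu)$ for $\tau=1$.

For $\tau=1$, we have $h(\emptyset)=1$, and $h(\xi)\to0$ as the number of arrivals grows. By (3), $\int\mathbb E|D_uh(N^s)|\,du>0$ for some $s>0$, and hence, by absolute continuity, for all $s>0$. This gives $\gamma(0)>0$. If $\nu([k])>0$, restrict further to the event that all other streams are empty. ∎

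In particular, $w_1=\int(\mathbb ED_uh(N^1))^2du\ge\gamma_{[k]}(0)\ge\gamma(0)>0$, uniformly in $\tau$.

The next lemma uses the polynomials
$$f_b(z)=(1-z/b)\prod_{i=1}^{t-1}(1-z/i).$$
Such certificates are standard for sharp Bonferroni inequalities [10], [11] and in linear programming bounds for designs [12].

**Lemma 2.** *Suppose that $\nu$ and $\nu^*$ have the same overlaps on nonempty sets of size less than $t$, and that $\nu^*(S)=0$ for $t\le|S|<k$. If $|B|=b\ge1$, then*
$$(-1)^t\big(\sigma_\nu(B)-\sigma_{\nu^*}(B)\big)=\frac tb\sum_{B'\subseteq B,\,|B'|=t}\big(\theta_\nu(B')-\theta_{\nu^*}(B')\big)+R_\nu(B),$$
*where $R_\nu(B)=\sum_{S:\,t\le|S\cap B|<b}\nu(S)\,|f_b(|S\cap B|)|\ge0$.*

*Proof.* We have $f_b(0)=1$, and $f_b$ vanishes at $1,\dots,t-1$ and at $b$. Its sign on $t\le z<b$ is $(-1)^{t-1}$. Therefore
$$\sum_S\nu(S)\big(1-f_b(|S\cap B|)\big)=b-\sigma_\nu(B)+(-1)^tR_\nu(B).$$
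The polynomial $1-f_b$ is a combination of $\binom z1,\dots,\binom zt$, with last coefficient $-(-1)^tt/b$. Also, $\sum_S\nu(S)\binom{|S\cap B|}i$ is the sum of the overlaps of the $i$-subsets of $B$. Subtract the same identity for $\nu^*$, noting that $R_{\nu^*}=0$. ∎

**Theorem 1.** *Suppose that an $S(t,k,m)$ exists, where $1\le t\le k$. Every $t$-balanced scheduler $p$ satisfies*
$$(-1)^t\big[\Pr(L^{(t)}>x)-\Pr(L_p>x)\big]\ge0\tag{6}$$
*for all $x$. If $\Pr(X\le x)>0$, equality holds exactly when $p$ is the scheduler of some $S(t,k,m)$.*

*Proof.* A Steiner block has overlaps $\kappa_{\min(|B|,t)}$. These determine its pattern $\nu^*$, which vanishes for $t\le|S|<k$. Lemmas 1 and 2 give
$$(-1)^t\big(F(\nu_A)-F(\nu^*)\big)\ge R_{\nu_A}([k])\int_0^1\gamma\big((1-s)\nu^*+s\nu_A\big)\,ds .$$
The integral is positive and independent of $\tau$. By (2), this proves (6).

Equality forces $R_{\nu_A}([k])=0$ throughout the support, so distinct supported sets meet in fewer than $t$ nodes. By $t$-balance, they form a Steiner system with equal weights. The converse holds because $\nu^*$ depends only on $t,k,m$. ∎

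Since an $S(t',k,m)$ is $t$-balanced for $t\le t'$, the latencies interlace.

**Corollary 1.** *Omitting the systems that do not exist,*
$$L^{(1)}\le_{st}L^{(3)}\le_{st}\cdots\le_{st}L_{\rm uniform}\le_{st}\cdots\le_{st}L^{(4)}\le_{st}L^{(2)}.$$

We next drop all assumptions beyond load balance.

**Theorem 2.** *Let $n=\lfloor k/2\rfloor$. Let $Q_1,Q_2$ be the sojourn times of one request at two nodes that share a fraction $\theta$ of their arrivals. Every balanced scheduler satisfies*
$$\Pr(L_p>x)\le1-\Pr(Q\le x)^{k-2n}\Pr(Q_1\le x,\ Q_2\le x)^n .$$
*This is strictly below the independence bound $1-\Pr(Q\le x)^k$ when $\Pr(X\le x)>0$. For $k=2$, uniform scheduling attains it.*

*Proof.* Draw $A$ from $p$, and draw $n$ disjoint pairs in $A$ uniformly. A set of size $z$ contains at most $(z-1)^+$ of these pairs. Lemma 1 therefore compares $\nu_A$ with the pattern having one stream of rate $\theta_{jl}$ for each chosen pair:
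$$F(\nu_A)\ge\mu^{k-2n}\prod_{\text{chosen }\{j,l\}}\big(\mu^2+V(\theta_{jl})\big).$$
By (5), $y\mapsto\log(\mu^2+V(e^y))$ is increasing and convex. By (1) and Jensen's inequality, each chosen pair has $\mathbb E\log\theta_{jl}\ge\log\theta$. Two further uses of Jensen's inequality give $\mathbb EF(\nu_A)\ge\mu^{k-2n}(\mu^2+V(\theta))^n$, which is the claimed bound. Strictness follows from $V(\theta)\ge\gamma(0)\theta$. For $k=2$ and uniform $p$, every step is an equality. ∎

## IV. Maximizing Weighted Latency Tail Probability

We now maximize $\Pr(L_p>x)$ over all balanced schedulers. Some pairs may have overlap below $\theta$, so Lemma 1 no longer compares $\nu_A$ with the Steiner pattern $\theta\mathbf 1_{[k]}$. We show instead that $F(\nu)$ is at least the average of $\Psi(\theta_{jl})$ over pairs, up to an error. The convexity of $s\Psi(s)$ then absorbs that error.

Lemmas 3–5 hold for every nonincreasing $h$ with values in $[0,1]$, and for all $\Lambda$ and $\tau$. Positive constants $c,C$ may change from line to line. These constants, and the meaning of "small", depend only on $k$, and also on $\delta$ when $\mu\ge\delta$ is assumed.

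### A. Convexity

At a configuration $\xi$, write $H=H_s(\xi)$, $d_u=-D_uH_s(\xi)\in[0,1]$ and $e_{uv}=D_uD_vH_s(\xi)\in[-1,1]$. Apply (4), with the stream $N^{1-s}$, to $h(\xi+\cdot)$ and to $D_uh(\xi+\cdot)$. For $s\le\frac12$ and all $\xi,u$, this gives
$$\int d_v^2\,dv\le C,\qquad\iint e_{vv'}^2\,dv\,dv'\le C,\qquad\int e_{uv}^2\,dv\le C.\tag{7}$$

An arrival in stream $S$ acts by $\prod_{j\in S}(1+D_u^{(j)})$, where $D_u^{(j)}$ acts on $N_j$. Thus, by (3), each differentiation of $F$ along the segment from $\nu'$ to $\nu$ inserts under the expectation the operator
$$\int\sum_{|B|\ge2}\big(\theta_\nu(B)-\theta_{\nu'}(B)\big)\prod_{j\in B}D_u^{(j)}\,du.\tag{8}$$

**Lemma 3.** *We have $0\le\Psi'\le\binom k2V'$. If $\mu\ge\delta$, then $(s\Psi)''\ge c\,(sV)''$ for small $s$.*

*Proof.* Put
$$\beta(a,y)=(a+y)^k-a^k-ka^{k-1}y=y^2\sum_{i=0}^{k-2}(i+1)a^i(a+y)^{k-2-i}.$$
Use (8) and condition on the common stream $\xi=N^s$. Then
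$$\Psi'=\mathbb E\int\beta(H,-d_u)\,du,$$
$$\Psi''=\mathbb E\iint\sum_{|B|,|B'|\ge2}e_{uv}^{|B\cap B'|}(-d_u)^{|B\setminus B'|}(-d_v)^{|B'\setminus B|}H^{k-|B\cup B'|}\,du\,dv .$$
The case $k=2$ reads $V'=\mathbb E\int d_u^2$ and $V''=\mathbb E\iint e_{uv}^2$. Since $H^{k-2}d_u^2\le\beta(H,-d_u)\le\binom k2d_u^2$, the first claim follows.

Chebyshev's inequality gives $\Pr(H<\delta/2)\le CV\le CsV'$. Together with (7), this yields $\Psi'\ge cV'$ for small $s$.

In $\Psi''$, the terms with $B=B'$ sum to $\beta(H,e_{uv})$. This is at least $H^{k-2}e_{uv}^2$, because $H+e_{uv}=H_s(\xi+u+v)+d_u+d_v\ge0$. So these terms contribute at least $cV''-CV'$.

Every other term is bounded in absolute value by $d_u^2d_v^2$, by $|e_{uv}|d_ud_v$, or by $e_{uv}^2(d_u+d_v)$. By (7) and Cauchy–Schwarz, the first two kinds contribute at most $CV'$. Since $d\le\epsilon+d^2/\epsilon$, the third kind contributes at most $C\epsilon V''+CV'/\epsilon$. A small fixed $\epsilon$ gives $\Psi''\ge cV''-CV'$. Now use $(s\Psi)''=s\Psi''+2\Psi'$. ∎

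### B. Reduction to pairs

Put $V_2(s)=V(s)-w_1s$ and
$$\mathcal E(s)=s^{1/k}V_2(s)+\sqrt{sV(s)V_2(s)}+sV(s).$$
This function is nondecreasing, and $\mathcal E(s/2)\le\mathcal E(s)/4$.

Let $I$ index at most $K=2^k$ independent streams with rates $s_i\le\Delta$, where $\Delta$ is small. In this subsection, $V$, $V_2$ and $\mathcal E$ without arguments are evaluated at $\Delta$. For $T\subseteq I$, let $s_T$ be the total rate and $N_T$ the superposition of its streams. Define
$$Y_T=\mu-H_{s_T}(N_T),\qquad Z_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}Y_U .$$
This is the Hoeffding decomposition [14] of $Y_I$. We have $Z_\emptyset=0$, $Y_T=\sum_{U\subseteq T}Z_U$ and $|Z_T|\le C$. The variable $Z_T$ depends only on the streams in $T$, and averaging over any one of them gives zero. By orthogonality,
$$\mathbb EZ_T^2\le V(s_T),\qquad\text{and}\qquad\mathbb EZ_T^2\le V(s_T)-\sum_{i\in T}V(s_i)\le V_2(s_T)\quad\text{if }|T|\ge2.\tag{9}$$

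We also need a conditional version. Add an independent stream $N_0$ of rate $1-s_I$, and let $\mathbb E_i$ average over stream $i$. Freeze the streams in $U\subseteq I$. The bounded variable $\prod_{i\in U}(1-\mathbb E_i)\,(\mu-h(N_0+N_I))$ depends on the other streams only through their superposition, which has rate at least $\frac12$. For $T\supsetneq U$, its Hoeffding component indexed by $T\setminus U$ is $Z_T$.

As in (5), we obtain a random power series $v_U$ with nonnegative coefficients, $v_U(0)=0$ and $v_U(\frac12)\le C$, such that
$$\mathbb E[Z_T^2\mid U]\le v_U(s_{T\setminus U})\quad\text{for }T\supsetneq U,\quad\text{with equality if }|T\setminus U|=1.\tag{10}$$
Here $v_\emptyset=V(\cdot)$, and $v_U(s)\le Cs$ for $s\le\frac12$. Applying (10) to $T\cap U$ gives
$$\mathbb E[Z_T^2Z_U^2]\le C\Delta\,\mathbb EZ_U^2\qquad\text{whenever }T\not\subseteq U.\tag{11}$$
Call $T$ *light* if $s_T\le\Delta$. By (9), (11) and Cauchy–Schwarz,
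$$\mathbb E\big[Z_T^2|Z_U|\big]\le C\sqrt{\Delta VV_2}\qquad\text{if $T$ is light and }\emptyset\ne U\subsetneq T.\tag{12}$$

The next lemma shows that distinct components barely interact, even in higher moments.

**Lemma 4.** *Let $T_1,\dots,T_b\subseteq I$ be nonempty and not all equal, where $2\le b\le k$. If $T_j\cap T_l$ is light for all $j\ne l$, then $|\mathbb E\prod_jZ_{T_j}|\le C\mathcal E$.*

*Proof.* **Step 1: a conditional estimate.** Suppose that no $T_j$ equals $U=\bigcap_jT_j$. If some stream occurs in exactly one $T_j$, then $\mathbb E[\prod_jZ_{T_j}\mid U]=0$.

Otherwise $b\ge3$. Let $i$ be a stream of largest rate in $\bigcup_jT_j\setminus U$. It occurs at least twice, so $U\cup\{i\}$ is light.

Finner's inequality [15] states that, for functions of independent variables, $\mathbb E\prod|g_j|\le\prod\|g_j\|_n$ if each variable is used by at most $n$ of the functions. Apply it conditionally on $U$, with $n=b-1\ge2$. By boundedness and (10),
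$$\Big|\mathbb E\Big[\prod_jZ_{T_j}\Bigm|U\Big]\Big|\le C\,v_U(Ks_i)^{b/(b-1)}.$$
Put $\alpha=1/k^2$. For small $s$, Hölder's inequality applied to the series gives
$$v_U(Ks)\le v_U(s^{1-\alpha}2^{-\alpha})\le C\,v_U(s)^{1-\alpha}.$$
Since $(1-\alpha)b/(b-1)\ge1+1/k$, we obtain
$$\Big|\mathbb E\Big[\prod_jZ_{T_j}\Bigm|U\Big]\Big|\le C\,v_U(s_i)^{1+1/k}\le C\Delta^{1/k}\,\mathbb E[Z_{U\cup\{i\}}^2\mid U].\tag{13}$$
If $U\ne\emptyset$, the right side has mean at most $C\Delta^{1/k}V_2$.

**Step 2: nonempty intersection.** While the list is not constant and some member equals its intersection, delete that member. Each deleted set is contained in all the sets that remain.

If the process ends with no member equal to the intersection $U$, then $U\ne\emptyset$. The deleted factors are bounded and determined by the streams in $U$, so Step 1 applies.

Otherwise it ends with copies of a single set $T$. The last deleted set is a proper subset of $T$ and contains all other deleted sets. If one copy of $T$ remains, the expectation is zero. If at least two remain, then $T$ is light and (12) applies.

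**Step 3: empty intersection.** By Step 1, we may assume that $b\ge3$ and that every stream used occurs at least twice. If $V\le\Delta^k$, then (13) gives the bound $CV^{1+1/k}\le C\Delta V$.

Suppose that $V>\Delta^k$. Splitting the series (5) after degree $k$ gives
$$V(K\Delta)\le CV,\qquad V_2(K\Delta)\le K^kV_2+(K\Delta)^{k+1}\le C(V_2+\Delta V).\tag{14}$$
If all $T_j$ are singletons, at least two different streams occur. Independence then gives the bound $CV^2\le C\Delta V$.

Otherwise, say $|T_1|\ge2$. As the intersection is empty, there is $j\ne2$ with $T_2\not\subseteq T_j$. Choose $l\notin\{2,j\}$ so that $1\in\{j,l\}$. By (9), (11) and (14), the absolute value of the expectation is at most
$$C\|Z_{T_2}Z_{T_j}\|_2\|Z_{T_l}\|_2\le C\sqrt\Delta\,\|Z_{T_j}\|_2\|Z_{T_l}\|_2\le C\sqrt{\Delta V(V_2+\Delta V)}\le C\mathcal E.\qquad∎$$

**Lemma 5.** *For each $\epsilon>0$ there are $\Delta_\epsilon,C_\epsilon>0$, depending only on $k$ and $\epsilon$, such that every pattern with $\Delta=\max\theta_{jl}\le\Delta_\epsilon$ satisfies*
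$$F(\nu)\ge\operatorname*{avg}_{j<l}\Psi(\theta_{jl})-\epsilon V_2(\Delta)-C_\epsilon w_1\Delta^2 .$$

*Proof.* Since $V=w_1\Delta+V_2$, the arithmetic–geometric mean inequality shows that it suffices to obtain the error $C\mathcal E$.

Let $I$ be the set of shared streams, and let $I_j$ be those feeding node $j$. Then
$$F(\nu)=\mathbb E\prod_j(\mu-Y_{I_j}),\qquad\Psi(\theta_{jl})=\mathbb E(\mu-Y_{I_j\cap I_l})^k .$$
Expand both in the components $Z_T$. Terms with one component have mean zero. Lemma 4 applies to every term whose components are not all equal. Writing $b(T)=\#\{j:T\subseteq I_j\}$ for nonempty $T$, we get
$$F(\nu)-\operatorname{avg}\Psi(\theta_{jl})=\sum_{T:\,b(T)\ge2}\mathbb E\phi_{b(T)}(Z_T)+O(\mathcal E),$$
where
$$\phi_b=\ell_b-\frac{b(b-1)}{k(k-1)}\ell_k,\qquad\ell_b(y)=\sum_{n=2}^b\binom bn\mu^{k-n}(-y)^n .$$
Every $T$ in this sum is light. It remains to show that $\mathbb E\phi_b(Z_T)\ge-C\mathcal E$ for light $T$.

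We have $\phi_b(0)=\phi_b'(0)=0$ and
$$\phi_b''(y)=b(b-1)(\mu-y)^{b-2}\big[\mu^{k-b}-(\mu-y)^{k-b}\big].$$
So the polynomial $\phi_b(y)/y^2$ is nonnegative on $[0,\mu]$. Its coefficients are bounded, and therefore, for $|y|\le C$,
$$\phi_b(y)\ge-Cy^2\operatorname{dist}(y,[0,\mu]).\tag{15}$$

Next we bound upward fluctuations of $H_s$. Let $\psi(y)=((y-\mu)^+)^4$. By (3), $\partial_sH_s=\int d_u\,du$, and hence
$$\frac d{ds}\mathbb E\psi(H_s(N^s))=\mathbb E\int\big[\psi(H-d_u)-\psi(H)+\psi'(H)d_u\big]du\le6\,\mathbb E\Big[(H-\mu)^2\!\int d_u^2\,du\Big].$$
The inequality holds because $d_u\ge0$ and $\psi''$ is nondecreasing. By (7), the right side is at most $CV(s)$. Thus the negative part of $Y_T$ satisfies
$$\mathbb E(Y_T^-)^4\le Cs_TV(s_T).\tag{16}$$

Suppose first that $|T|\ge2$, and put $J=\sum_{\emptyset\ne U\subsetneq T}|Z_U|$. Then $|Z_T-Y_T|\le J$ and $Y_T\le\mu$. If $Z_T>\mu$, it follows that $Z_T-\mu\le J$. If $Z_T<0$, then $|Z_T|\le2\max(J,Y_T^-)$. In all cases,
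$$Z_T^2\operatorname{dist}(Z_T,[0,\mu])\le2Z_T^2J+4|Z_T|(Y_T^-)^2 .$$
By (9), (12) and (16), the right side has mean at most $C\sqrt{\Delta VV_2}$. Now (15) gives the claim.

For a single stream of rate $s\le\Delta$, put $P(s)=\mathbb E\phi_b(\mu-H_s(N^s))$. Split the stream into two independent halves. Apply Lemma 4 and the preceding case to these halves, with $s$ in place of $\Delta$. This gives $P(s)\ge2P(s/2)-C\mathcal E(s)$. Iterating,
$$P(s)\ge2^nP(2^{-n}s)-2C\mathcal E(s).$$
By (15), (16) and Cauchy–Schwarz, $P(s)\ge-Cs^{3/2}$. Letting $n\to\infty$ therefore gives $P(s)\ge-C\mathcal E$. ∎

### C. The slowest scheduler

Let $L^*$ be the latency of a request to all $k$ nodes under the pattern $\theta\mathbf 1_{[k]}$. In this system a fraction $(k-1)/(m-1)$ of each node's arrivals is common to all $k$ nodes, and the rest is private. It is defined for every $m$, and $L^*$ has the law of $L^{(2)}$ when an $S(2,k,m)$ exists.

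**Theorem 3.** *For every $k\ge2$ and $\delta\in(0,1)$ there is $m_0(k,\delta)$ with the following property. Let $m\ge m_0$, take any service distribution and any load $\rho<1$, and suppose that*
$$\Pr(Q\le x)\ge\delta\Pr(X\le x)>0 .$$
*Then every balanced scheduler satisfies*
$$\Pr(L_p>x)\le\Pr(L^*>x),$$
*with equality if and only if $p$ is the scheduler of a Steiner system $S(2,k,m)$.*

*Proof.* The hypothesis gives $\mu\ge\delta$ for all $\tau$. We claim that, for large $m$, each $\nu=\nu_A$ satisfies
$$F(\nu)\ge\Psi(\theta)+\theta\Psi'(\theta)\operatorname{avg}\Big(1-\frac\theta{\theta_{jl}}\Big)+c\,\theta w_1\operatorname{avg}(\theta_{jl}-\theta)^2.\tag{17}$$
All $\theta_{jl}$ are positive because $p(A)>0$. Put $M=(k^2+1)\delta^{-k}$.

**Case 1: some $\theta_{jl}\ge M\theta$.** Compare $\nu$ with $M\theta\mathbf 1_{\{j,l\}}$ by Lemma 1. Since $M^n\ge nM$,
$$F(\nu)\ge\mu^k+\mu^{k-2}V(M\theta)\ge\mu^k+(k^2+1)\theta V'(\theta).$$
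Lemma 3 gives $\Psi(\theta)+\theta\Psi'(\theta)\le\mu^k+k^2\theta V'(\theta)$. As $V'(\theta)\ge w_1$, (17) follows.

**Case 2: all $\theta_{jl}<M\theta$.** We first remove as much evenly shared traffic as possible. Write the shared rates as $\nu^0+\nu^1$, with both parts nonnegative, where all pair overlaps of $\nu^0$ have a common value $\theta_0$ and its total mass is maximal. Let the largest and smallest pair overlaps of $\nu^1$ be $\Delta$ and $\zeta\Delta$, taking $\zeta=0$ if $\nu^1=0$.

We claim that $\zeta\le1-c$. By maximality, no nonzero nonnegative vector with equal pair overlaps is supported inside the support of $\nu^1$. On the probability simplex over this support, the ratio of smallest to largest overlap is therefore continuous and less than one. The claim follows from compactness, since there are finitely many possible supports.

For integers $0\le z\le b$ we have $(z-1)^+\ge z(z-1)/b$. Hence $\sigma_{\nu^0}(B)\ge(|B|-1)\theta_0$, and Lemma 1 gives
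$$F(\nu)\ge F(\theta_0\mathbf 1_{[k]}+\nu^1).$$
Condition on the common stream $\xi$ of rate $\theta_0$. Apply Lemma 5 to $h(\xi+\cdot)$, with node rate $(1-\theta_0)\Lambda$ and pattern $\nu^1/(1-\theta_0)$. That lemma needs no lower bound on the conditional mean.

Averaged over $\xi$, the conditional versions of $\Psi$ and $V$ at $s/(1-\theta_0)$ become $\Psi(\theta_0+s)$ and $V(\theta_0+s)-V(\theta_0)$. The second identity holds coefficient by coefficient, as the series are nonnegative. For fixed $\epsilon$ and large $m$ we obtain
$$F(\nu)\ge\operatorname{avg}\Psi(\theta_{jl})-\epsilon W-2C_\epsilon\Delta^2V'(\theta_0),\tag{18}$$
where $W=V(\theta_0+\Delta)-V(\theta_0)-\Delta V'(\theta_0)$.

To absorb the error, define
$$G(s)=s\Psi(s)-s\Psi(\theta)-\theta\Psi'(\theta)(s-\theta),$$
so that
$$\Psi(s)=\Psi(\theta)+\theta\Psi'(\theta)(1-\theta/s)+G(s)/s.\tag{19}$$
We have $G(\theta)=G'(\theta)=0$. For large $m$, Lemma 3 gives $G''\ge c(sV)''$ on $[0,M\theta]$. In particular, $G(s)\ge cw_1(s-\theta)^2$ there.

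The extreme pair overlaps of $\nu$ are $a=\theta_0+\Delta$ and $a'=\theta_0+\zeta\Delta$. Expand $sV(s)=\sum_ng_n(s-\theta_0)^n$, where $g_n\ge0$. Then
$$G(a)+G(a')\ge G(a)+G(a')-2G\Big(\frac{a+a'}2\Big)\ge c\sum_{n\ge2}g_n\Delta^n\Big[1+\zeta^n-2\Big(\frac{1+\zeta}2\Big)^n\Big].$$
On $0\le\zeta\le1-c$, the bracket is positive for each $n\ge2$ and tends uniformly to $1$ as $n\to\infty$. So it is bounded below by a positive constant. Direct calculation gives $\sum_{n\ge2}g_n\Delta^n=aW+\Delta^2V'(\theta_0)$. Dividing by $a\le M\theta$, we find a constant $c_1=c_1(k,\delta)>0$ with
$$\operatorname{avg}\frac{G(\theta_{jl})}{\theta_{jl}}\ge c_1\Big(W+\frac{\Delta^2V'(\theta_0)}{M\theta}\Big).$$
Take $\epsilon=c_1/2$, and then take $m$ so large that (18) holds and $4C_\epsilon M\theta\le c_1$. The error in (18) is now at most half of the last average. Together with (19) and $G(s)\ge cw_1(s-\theta)^2$, this proves (17).

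**Conclusion.** Average (17) over $A$. The middle term has nonnegative mean by (1). Since $w_1\ge\gamma(0)$,
$$\sum_Ap(A)F(\nu_A)\ge\Psi(\theta)+c\,\theta\gamma(0)\sum_Ap(A)\operatorname{avg}(\theta_{jl}-\theta)^2 .$$
Let $\tau\to\infty$ and use (2) to obtain the stated inequality.

Equality forces every covered pair to have overlap $\theta$. By the identity in (1), all pairs are then covered, so $p$ is 2-balanced. The proof of Theorem 1, with $t=2$ and $\nu^*=\theta\mathbf 1_{[k]}$, shows that $p$ is a Steiner scheduler. Conversely, every block of such a scheduler has pattern $\theta\mathbf 1_{[k]}$. ∎

**Corollary 2.** *Let $p$ be balanced, and let the service distribution be arbitrary.*

1. *If $m\ge m_0(k,1-\rho)$, then $L_p\le_{st}L^*$.*
2. *If $m\ge m_0(k,\frac12)$, then at every stable load $\Pr(L_p>x)\le\Pr(L^*>x)$ for all $x$ at or above the median of $Q$.*

*Both bounds are attained for all sufficiently large $m$ with $(k-1)\mid(m-1)$ and $k(k-1)\mid m(m-1)$.*

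*Proof.* A chunk finds its node idle with probability $1-\rho$, so $\Pr(Q\le x)\ge(1-\rho)\Pr(X\le x)$. At or above the median, $\Pr(Q\le x)\ge\frac12$. Wilson [16] proved that an $S(2,k,m)$ exists for all large $m$ satisfying the divisibility conditions. ∎

## V. Schedulers with Higher-Order Balance

At a fixed deadline, the analogue of Theorem 3 holds for every $t$. For fixed $t$ and $k$, the required Steiner systems exist for infinitely many $m$ [17].

**Theorem 4.** *Fix $3\le t\le k$, the service distribution, the load and the deadline $x$. For all sufficiently large $m$ for which an $S(t,k,m)$ exists, (6) holds for every $(t-1)$-balanced scheduler.*

*Proof.* Let $\nu=\nu_A$, and let $\nu^*$ be the Steiner pattern. Both have all pair overlaps equal to $\theta$, so their shared rates are $O(\theta)$. For large $m$, we thus have $\gamma(\nu^*)\ge\gamma_0:=\gamma(0)/2$.

Let $\bar\theta\le\theta$ be the average overlap of the $t$-subsets of $A$, and let $R=R_\nu([k])\le C\theta$. The entries of $\nu-\nu^*$ with $t\le|S|<k$ are $O(R)$. The entry at $[k]$ is $\bar\theta-\kappa_t+O(R)$. Equality of the lower overlaps determines the remaining entries. Hence $\|\nu-\nu^*\|\le C(R+|\bar\theta-\kappa_t|)$.

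By symmetry, $\gamma_B(\nu^*)$ depends only on $|B|$. Lemmas 1 and 2 show that the derivative of $(-1)^tF$ at $\nu^*$, in the direction $\nu-\nu^*$, is at least $\Gamma(\bar\theta-\kappa_t)+\gamma_0R$. Here
$$\Gamma=\sum_{|B|\ge t}\binom{|B|-1}{t-1}\gamma_B(\nu^*)\ge\gamma_0$$
does not depend on $A$.

Along the segment, all private rates are at least $\frac12$. Apply (8) twice and average over a private stream of rate $\frac12$ at each node. Every term then contains two second differences, or one second difference and a first difference in each time variable, or two first differences in each time variable. By (7) and Cauchy–Schwarz, the second derivative is $O(\|\nu-\nu^*\|^2)$.

Since $\bar\theta-\kappa_t=\kappa_t(1-\kappa_t/\bar\theta)+(\bar\theta-\kappa_t)^2/\bar\theta$, Taylor's theorem gives
$$(-1)^t\big(F(\nu)-F(\nu^*)\big)\ge\Gamma\kappa_t\Big(1-\frac{\kappa_t}{\bar\theta}\Big)+\Big(\frac{\gamma_0}\theta-C\Big)(\bar\theta-\kappa_t)^2+(\gamma_0-C\theta)R .$$
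The last two terms are nonnegative for large $m$, uniformly in $\tau$. The first has nonnegative mean over $A$, by (1) and the convexity of $z\mapsto1/z$. ∎

## VI. Numerical Examples

The differences can be computed exactly in light traffic. Let the service time be a constant $\beta$ and take $x=\beta$, so that a request is late exactly when it waits.

A request waits if another request meeting its node set arrived in the last $\beta$ time units. It waits for any other reason with probability at most $k(\rho-1+e^{-\rho})=O(\rho^2)$. Hence, for independent $A,A'$ drawn from $p$,
$$\lim_{\rho\to0}\frac{\Pr(L_p>\beta)}\rho=\frac mk\Pr(A\cap A'\ne\emptyset).$$
For $k=4$ and $m=16$, all four Steiner systems exist. The objective of [1] gives them the same value, while the limits are as follows.

| Scheduler or bound | Limit |
|---|---|
| Partition $S(1,4,16)$ | $1$ |
| Quadruple system $S(3,4,16)$ | $101/35\approx2.886$ |
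| Uniform, $S(4,4,16)$ | $265/91\approx2.912$ |
| Affine plane $S(2,4,16)$ | $17/5=3.4$ |
| Independence bound | $4$ |

In a projective plane, where $m=k^2-k+1$, any two blocks meet. Its limit exceeds that of uniform scheduling by the factor $\big(1-\binom{m-k}k/\binom mk\big)^{-1}$. This factor tends to $e/(e-1)\approx1.58$ as $k-1$ grows through prime powers, although the two schedulers use every node and every pair of nodes equally often.

## VII. Conclusions

On sufficiently many identical nodes, for given $k$ and load, Steiner systems $S(2,k,m)$ are the slowest balanced schedulers whenever they exist. This holds for every service distribution and deadline. Their latency is then the best guarantee that balanced loads can provide. At every system size, the Steiner systems that exist bracket uniform scheduling alternately from below and above.

Two questions remain open. For $k\ge3$, we do not know whether Theorem 3 holds for every $m$ admitting a Steiner system. We also do not know whether the threshold in Theorem 4 can be made independent of the deadline.
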